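\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CM}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Absolute continuity of Wasserstein barycentres in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of finitely many measures on a Hilbert space has a density with respect to its own nondegenerate Gaussian measure. We ask whether their Wasserstein barycentre has a density with respect to the barycentre of the Gaussians. For two measures we give a necessary and sufficient condition on the covariances. For three measures whose covariances commute and have power-law spectra, the answer is positive exactly when one Cameron--Martin space contains the intersection of the other two. Otherwise, replacing the three Gaussians by equivalent ones can collapse their barycentre onto a hyperplane. The positive result extends to any number of measures.
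\end{abstract}

\section{Introduction}
A Wasserstein barycentre of probability measures $\mu_1,\dots,\mu_n$ is a minimiser $\overline\mu$ of $\sum w_iW_2^2(\cdot,\mu_i)$. The basic regularity theorem of the subject says that on $\R^d$ barycentres inherit absolute continuity. It is due to \cite{mccann} for two measures and to \cite{ac} for several, and was carried over to manifolds by \cite{kimpass} and \cite{ma}. Its importance is that every other measure can then be reached from $\overline\mu$ by a unique optimal map, so that the Wasserstein space can be linearised at the barycentre.

An infinite-dimensional Hilbert space carries no Lebesgue measure, and nondegenerate Gaussian measures take its place. \cite{mpz19} conjectured the simplest analogue of the regularity theorem, namely that the barycentre of Gaussian measures with injective covariances has an injective covariance. Optimal maps from this barycentre to the inputs do exist \citep{mpz22}, and transport between degenerate Gaussians is by now well understood \citep{yunzemel}. The conjecture itself, however, was disproved by \cite{zemel}. It remains true when the covariances commute, and \cite{santoro} proved it when they all have the same Cameron--Martin space.

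These results concern Gaussian inputs only. Beyond that case, the absolute continuity theorems known to us use one reference measure for all the inputs. This is so for displacement convexity of entropy on a Hilbert space \citep[Section 9.4]{ags}, for transport on Wiener space with the Cameron--Martin cost \citep{fu}, and for the theorems of \cite{hlz} on barycentres over Wiener spaces and spaces with a lower Ricci bound. Yet processes with different covariances typically have mutually singular laws. Each input should therefore be allowed its own Gaussian reference $\gamma_i=N(0,S_i)$, and the natural reference for the output is their barycentre $\overline\gamma=N(0,\Sigma)$. We say that $(S_1,\dots,S_n)$ \emph{preserves absolute continuity} if
\[
\mu_1\ll\gamma_1,\ \dots,\ \mu_n\ll\gamma_n\qquad\Longrightarrow\qquad\overline\mu\ll\overline\gamma .
\]
On $\R^d$ every family of positive definite matrices has this property, by the regularity theorem. In infinite dimensions, when the property holds and $\Sigma$ is injective, $\overline\mu$ can again be transported to any measure by a unique optimal map. The injectivity conjecture is then true for all Gaussians equivalent to the $\gamma_i$.

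This paper determines when absolute continuity is preserved in two situations. For two measures and arbitrary covariances, it is preserved if and only if the Cameron--Martin space of $\overline\gamma$ contains those of $\gamma_1$ and $\gamma_2$ (Theorem~\ref{thm:two}). This always holds for commuting covariances, but it can fail for covariances that are within a factor $1+\eps$ of each other. With three measures there is a new obstruction, present even when the covariances commute. For power-law spectra, absolute continuity is then preserved if and only if one Cameron--Martin space contains the intersection of the other two (Corollary~\ref{cor:three}). The positive half holds for any $n$ and any spectra (Theorem~\ref{thm:star}). The negative half (Theorem~\ref{thm:cycle}) shows that the injectivity conjecture fails for Gaussians that are equivalent to commuting ones. For $n\ge4$ we do not obtain a complete classification.

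\medskip\noindent
\textbf{Notation}. Throughout, $H$ is a real separable Hilbert space, $n\ge2$, and the weights $w_i>0$ sum to one. All measures are probability measures with a finite second moment, unless stated otherwise. The covariance operators $S_i$ are injective, and $\CM_i=\ran S_i^{1/2}$ and $\CM_\Sigma=\ran\Sigma^{1/2}$ are the Cameron--Martin spaces. We write $D(\cdot\,|\,\cdot)$ for relative entropy, $\sim$ for equivalence of measures, and $(a\otimes b)x=\ip bxa$. We use the following standard facts; for the first two see \citet[Section 3.1]{pz}.
\begin{enumerate}
\item[(F1)] Call a coupling $(X_1,\dots,X_n)$ of the $\mu_i$ optimal if it maximises $\E\|\sum w_iX_i\|^2$. Optimal couplings exist, and the barycentres are the laws of the corresponding sums $\sum w_iX_i$. Optimality survives conditioning on an event of positive probability, and implies optimality of each pair $(X_i,\sum_{j\ne i}w_jX_j)$.
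\item[(F2)] If $\mu_1\ll\gamma_1$, every optimal plan from $\mu_1$ is induced by a map \citep[Theorem 6.2.10]{ags}. Hence $W_2^2(\cdot,\mu_1)$ is strictly convex and $\overline\mu$ is unique. If moreover $\mu_i^d\to\mu_i$ in $W_2$, then barycentres of the $\mu_i^d$ converge weakly to $\overline\mu$, by tightness of the couplings.
\item[(F3)] If $T_i$ are bounded, self-adjoint and nonnegative with $\sum w_iT_i=I$, and $X$ is a centred Gaussian vector, then the law of $X$ is a barycentre of the laws of the $T_iX$ \citep[Theorem 14]{mpz19}. In particular $\Sigma^{1/2}=\sum w_iS_i^{1/2}$ when the $S_i$ commute.
\item[(F4)] Centred Gaussians with different Cameron--Martin spaces are mutually singular. If $R\ge0$ is invertible and $R-I$ is Hilbert--Schmidt, then $N(0,S^{1/2}RS^{1/2})\sim N(0,S)$. This is the Feldman--H\'ajek theorem \citep[Theorem 2.25]{dpz}.
\item[(F5)] $\ran A\subseteq\ran B$ if and only if $AA^*\le cBB^*$ for some $c$ \citep{douglas}.
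\end{enumerate}

\section{Resolution for two measures}
\begin{thm}\label{thm:two}
The pair $(S_1,S_2)$ preserves absolute continuity if and only if
\begin{equation}\label{eq:crit}
\CM_1+\CM_2\subseteq\CM_\Sigma .
\end{equation}
If \eqref{eq:crit} fails, there are uncountably many pairs of centred Gaussian measures $\mu_i\sim\gamma_i$ whose barycentres are pairwise singular.
\end{thm}
A $\sigma$-finite measure dominates at most countably many pairwise singular probability measures. Thus when \eqref{eq:crit} fails, no other reference measure can replace $\overline\gamma$. By (F3), the condition holds for every commuting pair.

For sufficiency we follow the usual strategy of bounding the entropy of the barycentre \citep{mccann,hlz}. Displacement convexity does not apply, because the references differ. Instead we deform the coupling with matrix coefficients and use that the deformed vectors have nonnegative relative entropy. The two lemmas that prepare this are valid for every $n$.

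\begin{lem}\label{lem:reduce}
Suppose that $\Sigma$ is injective and $S_i=T_i\Sigma T_i$, with $T_i$ as in (F3). Let $\Pi_d$ be the projection onto the span $H_d$ of the first $d$ vectors of an orthonormal eigenbasis of $\Sigma$. On $H_d$ put $\Sigma^d=\Pi_d\Sigma$, $T_i^d=\Pi_dT_i$ and $S_i^d=T_i^d\Sigma^dT_i^d$. Assume that, for a constant $c$ not depending on $d$, all measures $\mu_i$ on $H_d$ satisfy
\begin{equation}\label{eq:ent}
D\big(\overline\mu\,|\,N(0,\Sigma^d)\big)\le c\sum_iD\big(\mu_i\,|\,N(0,S_i^d)\big).
\end{equation}
Then $(S_1,\dots,S_n)$ preserves absolute continuity.
\end{lem}
\begin{proof}
Let $\mu_i=p_i\gamma_i$ on $H$, and assume first that $p_i\le M$. The measure $\nu_i=(p_i\circ T_i)\overline\gamma\le M\overline\gamma$ is pushed to $\mu_i$ by $T_i$. Its image $\mu_i^d$ under $\Pi_dT_i\Pi_d$ satisfies $\mu_i^d\le MN(0,S_i^d)$, and tends to $\mu_i$ in $W_2$ by dominated convergence. Relative entropy is jointly weakly lower semicontinuous, so \eqref{eq:ent} and (F2) give $D(\overline\mu\,|\,\overline\gamma)\le cn\log M$. Hence $\overline\mu\ll\overline\gamma$.

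In general, condition an optimal coupling on $\Omega_M=\{\max_ip_i(X_i)\le M\}$. The result is an optimal coupling of measures with bounded densities. Therefore $\mathbb P(\{\sum w_iX_i\in A\}\cap\Omega_M)=0$ whenever $\overline\gamma(A)=0$. Now let $M\to\infty$.
\end{proof}

To prove \eqref{eq:ent} we work on $\R^d$ and drop the superscript $d$. The matrices $T_i$ are positive definite, being compressions of nonnegative injective operators, and $\sum w_iT_i=I$. We may assume that the right-hand side of \eqref{eq:ent} is finite. Take an optimal coupling $(X_i)$ and define
\[
Y_i=\Sigma^{-1/2}T_i^{-1}X_i,\qquad Z=\Sigma^{-1/2}\sum_iw_iX_i,\qquad C_i=w_i\Sigma^{1/2}T_i\Sigma^{1/2},
\]
\[
\xi_i=C_i(Y_i-Z),\qquad G_i=C_i-C_i\Sigma^{-1}C_i .
\]
Then $\sum C_i=\Sigma$, $\sum C_iY_i=\Sigma Z$, $\sum\xi_i=0$ and $0<G_i<C_i$. For a random vector $V$ with differential entropy $h(V)$, let
\[
D(V)=\tfrac12\E\|V\|^2-h(V)+\tfrac d2\log2\pi\ \ge0
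\]
be its entropy relative to the standard Gaussian. In this notation \eqref{eq:ent} reads $D(Z)\le c\sum D(Y_i)$.

\begin{lem}\label{lem:jac}
There are random symmetric matrices $N_i\le G_i$ and $M_i$ with the following properties.
\begin{enumerate}
\item[(a)] If $Q$ is positive definite and $Q^{-1}>G_i$, then, with all terms finite,
\begin{equation}\label{eq:jac}
h(Y_i-Q\xi_i)=h(Y_i)+\E\log\det(I-QN_i).
\end{equation}
When $n=2$ this also holds for $Q=G_i^{-1}$, and $N_i<G_i$ almost surely.
\item[(b)] Almost surely $C_i+M_i=C_i(C_i-N_i)^{-1}C_i$, $\sum_iM_i=0$, and
\begin{equation}\label{eq:infconv}
\ip y{N_iy}=\min_z\big\{\ip z{M_iz}+\ip{y-z}{C_i(y-z)}\big\},\qquad y\in\R^d.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We use the following result of \citet[Theorems 4.4 and A.1]{mccann}. Suppose $u$ is convex and $V$ and $\nabla u(V)$ have densities $p$ and $\tilde p$. Then almost surely the Alexandrov Hessian $\nabla^2u(V)$ is invertible, its inverse is $\nabla^2u^*(\nabla u(V))$, and $p(V)=\tilde p(\nabla u(V))\det\nabla^2u(V)$.

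The vector $G_iY_i-\xi_i=C_i\Sigma^{-1}\sum_{j\ne i}C_jY_j$ is an invertible linear image of $\sum_{j\ne i}w_jX_j$. Its inner product with $Y_i$ is $w_i\ip{X_i}{\sum_{j\ne i}w_jX_j}$. By (F1) and Brenier's theorem it equals $\nabla\varphi_i(Y_i)$ for a convex $\varphi_i$. Put $N_i=G_i-\nabla^2\varphi_i(Y_i)$. If $Q^{-1}>G_i$, then
\[
Q^{-1}(Y_i-Q\xi_i)=(Q^{-1}-G_i)Y_i+\nabla\varphi_i(Y_i)
\]
is the gradient at $Y_i$ of a strongly convex function with Hessian $Q^{-1}-N_i$. Such a gradient has a Lipschitz inverse, so $Y_i-Q\xi_i$ has a density, and \eqref{eq:jac} follows. The terms are finite because the determinant is bounded away from zero and second moments are finite. When $n=2$ we have $G_1^{-1}=G_2^{-1}=C_1^{-1}+C_2^{-1}$, so $Y_i-G_i^{-1}\xi_i=Y_{3-i}$. This vector has finite entropy, and McCann's result applies to $\varphi_i$ itself.

For (b), take $Q=C_i^{-1}$, so that $Y_i-Q\xi_i=Z$. We see that $Z$ has a density and that $C_iY_i$ is a Lipschitz function of $Z$ with derivative $C_i(C_i-N_i)^{-1}C_i$. Call this derivative $C_i+M_i$. Differentiating $\sum C_iY_i=\Sigma Z$ at density points gives $\sum M_i=0$. Finally, the minimum in \eqref{eq:infconv} is the quadratic form of $C_i-C_i(C_i+M_i)^{-1}C_i=N_i$.
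\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The operator $S_1^{1/2}S_2^{1/2}$ is injective with dense range. Its polar decomposition is therefore $UK$, with $U$ unitary and $K\ge0$ injective. Put
\[
B_1=S_1^{1/2}U,\qquad B_2=S_2^{1/2},\qquad B=w_1B_1+w_2B_2,
\]
so that $B_2^*B_1=K$. Let $g$ be a white noise on $H$. By \cite{cuesta}, the largest value of $\E\ip{X_1}{X_2}$ over couplings of $\gamma_1$ and $\gamma_2$ is $\tr(B_2^*B_1B_1^*B_2)^{1/2}$. The coupling $(B_1g,B_2g)$ attains it because $B_2^*B_1\ge0$. Hence $\Sigma=BB^*$ and $\CM_\Sigma=\ran B$. Also $\|Bx\|\ge w_i\|B_ix\|$, so $B$ is injective.

\emph{Necessity.} Suppose that \eqref{eq:crit} fails; by symmetry we may assume that $m=B_1a\notin\ran B$ for some $a$. For $t\ge0$ put $B_{1,t}=B_1(I+t\,a\otimes Ka)$. The second factor is an invertible rank-one perturbation of $I$, so the law of $B_{1,t}g$ is equivalent to $\gamma_1$. Since $B_2^*B_{1,t}=K+t\,Ka\otimes Ka\ge0$, the coupling $(B_{1,t}g,B_2g)$ is optimal. The corresponding barycentre is Gaussian, with Cameron--Martin space
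\[
\CM^t=\{Bx+tw_1\ip{Ka}xm:\ x\in H\}.
\]
As $B$ is injective and $m\notin\ran B$, a vector of the form $Bx+\lambda m$ determines both $x$ and $\lambda$. Since $\ip{Ka}a>0$, the element of $\CM^t$ with $x=a$ lies in no other $\CM^{t'}$. By (F4) these barycentres are pairwise singular.

\emph{Sufficiency.} By \eqref{eq:crit} and (F5) there is $c\ge1$ with
\begin{equation}\label{eq:c}
w_1^2S_1+w_2^2S_2\le c\Sigma .
\end{equation}
Thus $\Sigma$ is injective, $\ran B$ is dense, and $T_iBx=B_ix$ defines bounded operators $T_i$. They are self-adjoint and nonnegative because $B^*B_i\ge0$. Moreover $\sum w_iT_i=I$ and $T_i\Sigma T_i=S_i$. In Lemma~\ref{lem:reduce} we have $S_i^d\le\Pi_dS_i\Pi_d$, so \eqref{eq:c} holds on every $H_d$ with the same $c$. It suffices to prove \eqref{eq:ent} with this constant.

For $(s,t)\in[0,1]^2$ let $Q=sC_1^{-1}+tC_2^{-1}$ and $f(s,t)=h(Y_1-Q\xi_1)$. The points $(0,0)$, $(1,0)$ and $(1,1)$ correspond to $Y_1$, $Z$ and $Y_2$. By Lemma~\ref{lem:jac}, formula \eqref{eq:jac} holds on the whole square, and $I-QN_1$ is invertible there. The matrix $R=N_1(I-QN_1)^{-1}$ is symmetric, and the second partial derivatives of $\log\det(I-QN_1)$ with respect to $(s,t)$ are
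\[
-\tr(RC_i^{-1}RC_j^{-1})\le0,\qquad i,j\in\{1,2\}.
\]
So $f$ is submodular and concave in each variable, and
\begin{align*}
f(s,t)+f(1,0)&\ge f(s,0)+f(1,t)\\
&\ge(1-s)f(0,0)+(1+s-t)f(1,0)+tf(1,1).
\end{align*}
Take $t=c/(2c-1)$ and $s=1-t$. This point corresponds to the vector $W=(cY_1+cY_2-Z)/(2c-1)$, and the inequality becomes\footnote{Entropy inequalities with two interpolants on one side also underlie transport proofs of four functions theorems; see \cite{grst} and \cite{mmr}.}
\begin{equation}\label{eq:four}
(2c-1)h(W)+h(Z)\ge c\,h(Y_1)+c\,h(Y_2).
\end{equation}
The matrices $L_i=\Sigma^{-1}C_i$ satisfy $L_1+L_2=I$ and $Z=L_1Y_1+L_2Y_2$, and \eqref{eq:c} says that $L_1L_1^*+L_2L_2^*\le cI$. Therefore $\|Z-W\|^2\le c\|Y_1-W\|^2+c\|Y_2-W\|^2$. Expanding the squares gives
\[
(2c-1)\|W\|^2+\|Z\|^2\le c\|Y_1\|^2+c\|Y_2\|^2 .
\]
Together with \eqref{eq:four} this yields $(2c-1)D(W)+D(Z)\le cD(Y_1)+cD(Y_2)$. Since $D(W)\ge0$, we obtain \eqref{eq:ent}.
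\end{proof}

One might expect \eqref{eq:crit} to hold whenever $\CM_1=\CM_2$, since $\Sigma$ is then injective \citep{santoro}. This is not so.

\begin{prop}\label{prop:close}
Let $\dim H=\infty$, $w_1=w_2=1/2$ and $\eps>0$. There are covariances with $e^{-2\eps}S_1\le S_2\le e^{2\eps}S_1$ that do not preserve absolute continuity.
\end{prop}
\begin{proof}
The function $\psi(z)=\exp(\eps\arctan z)$ has real Taylor coefficients and satisfies $|\psi^{\pm1}|\le e^{\eps\pi/4}$ on the open unit disc. If $J_d$ is the nilpotent shift on $\R^d$, von Neumann's inequality gives $\|\psi(J_d)^{\pm1}\|\le e^{\eps\pi/4}$. On the other hand $\psi(\mathrm i\tanh(\pi/\eps))=-1$, so the Taylor coefficients of $1/(1+\psi)$ are unbounded. The first $d$ of them are entries of $(I+\psi(J_d))^{-1}$, whose norm therefore tends to infinity.

The matrix $\psi(J_d)$ is triangular with unit diagonal. Perturbing the diagonal slightly, we obtain $L_d$ with distinct positive eigenvalues, $\|L_d^{\pm1}\|\le e^\eps$ and $\|(I+L_d)^{-1}\|\to\infty$. Write $L_d=A_d^{-1}\Lambda_dA_d$ with $\Lambda_d$ positive and diagonal, and scale $A_d$ so that $\tr A_dA_d^*=2^{-d}$. Put
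\[
S_1=\bigoplus_dA_dA_d^*,\qquad S_2=\bigoplus_d\Lambda_dA_dA_d^*\Lambda_d=\bigoplus_dA_dL_dL_d^*A_d^* .
\]
These satisfy the stated bounds. The optimal map between them is $\bigoplus\Lambda_d$, so $\Sigma=\frac14\bigoplus A_d(I+L_d)(I+L_d)^*A_d^*$. An inequality $S_1\le c\Sigma$ would force $\|(I+L_d)^{-1}\|^2\le c/4$ for all $d$. Hence \eqref{eq:crit} fails.
\end{proof}

\section{A positive result for any number of measures}
\begin{thm}\label{thm:star}
Suppose that $S_1,\dots,S_n$ commute and that
\begin{equation}\label{eq:star}
\CM_j\cap\CM_k\subseteq\CM_1\qquad\text{for all }j\ne k.
\end{equation}
Then $(S_1,\dots,S_n)$ preserves absolute continuity, whatever the weights.
\end{thm}
The condition says that in each eigendirection at most one of the covariances is much larger than $S_1$. After relabelling, it holds whenever the Cameron--Martin spaces are nested, as for Mat\'ern fields on a torus with arbitrary smoothness, range and variance parameters. It does not require any of the spaces to contain the others. Proposition~\ref{prop:close} shows that commutativity cannot simply be dropped.

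The idea of the proof is to move all the $Y_i$ by a short step, chosen so that the total entropy drops by an amount that controls the $N_i$. We then extrapolate from the step taken by $Y_1$ to $Z$.

\begin{proof}
We apply Lemma~\ref{lem:reduce} in a common eigenbasis, with $T_i=S_i^{1/2}\Sigma^{-1/2}$. The matrices $C_i=w_iS_i^{1/2}\Sigma^{1/2}$ are then diagonal. By \eqref{eq:star} and the closed graph theorem there is $\kappa\ge1$ such that their entries $c_1,\dots,c_n$ in any one coordinate satisfy $\min(c_j,c_k)\le\kappa c_1$ for $j\ne k$. Put
\[
\eps=\frac1{2n\kappa},\qquad Q=\eps C_1^{-1},\qquad W_i=Y_i-Q\xi_i,\qquad A_i=C_1^{-1/2}N_iC_1^{-1/2},
\]
and $\theta(t)=\log(1+t^2)$. The positive constants $b$ and $b'$ below depend only on $\eps$.

\emph{Step 1: two quadratic inequalities.} Fix a coordinate, and let $c_j$ be the largest of $c_1,\dots,c_n$. For real numbers $y_i$ and $x$,
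\[
\sum_ic_i(y_i-y_j)^2\le\kappa c_1\sum_{i<l}(y_i-y_l)^2\le\frac{c_1}{2\eps}\sum_i(y_i-x)^2 .
\]
Summing over the coordinates, we get for all vectors $y_i$ and $x$
\begin{equation}\label{eq:cost}
\min_z\sum_i\ip{y_i-z}{C_i(y_i-z)}\le\frac1{2\eps}\sum_i\ip{y_i-x}{C_1(y_i-x)} .
\end{equation}
Next let $\zeta_i$ be real numbers with sum zero. The scalar inequality with $x=0$ and $y_i=2\eps\zeta_i/c_1$ gives
\[
\sum_i\frac{\zeta_i^2}{c_i}\ge\sum_i\big[2\zeta_i(y_i-y_j)-c_i(y_i-y_j)^2\big]\ge\frac{2\eps}{c_1}\sum_i\zeta_i^2 .
\]
Apply this to each coordinate of $(\xi_i)$. Since $\sum\xi_i=0$ and $Y_i=Z+C_i^{-1}\xi_i$,
\begin{equation}\label{eq:drift}
\sum_i\ip{Y_i}{Q\xi_i}=\sum_i\ip{C_i^{-1}\xi_i}{Q\xi_i}\ge2\sum_i\|Q\xi_i\|^2 .
\end{equation}

\emph{Step 2: the short step.} If only $y_i$ is nonzero, the left-hand side of \eqref{eq:cost} is $\ip{y_i}{G_iy_i}$. Taking $x=0$ gives $G_i\le Q^{-1}/2$. Thus $\eps A_i\le I/2$, and Lemma~\ref{lem:jac} yields
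\begin{equation}\label{eq:DW}
D(W_i)=D(Y_i)-\E\ip{Y_i}{Q\xi_i}+\tfrac12\E\|Q\xi_i\|^2-\E\log\det(I-\eps A_i).
\end{equation}
Use a common $z$ for all $i$ in \eqref{eq:infconv}. As $\sum M_i=0$, the sum $\sum\ip{y_i}{N_iy_i}$ is at most the left-hand side of \eqref{eq:cost}. After a change of variables by $C_1^{1/2}$ it follows that
\[
\sum_i\big[\eps\ip{y_i}{A_iy_i}-\|y_i-x\|^2\big]\le0\qquad\text{for all }x,y_1,\dots,y_n .
\]
The choice $y_i=(I-\eps A_i)^{-1}x$ shows that $\sum_i[(I-\eps A_i)^{-1}-I]\le0$. Hence
\[
\sum_i\log\det(I-\eps A_i)\ge\sum_i\tr\big[\log(I-\eps A_i)+(I-\eps A_i)^{-1}-I\big]\ge b\sum_i\tr\theta(A_i).
\]
The last inequality holds because, on $(-\infty,1/(2\eps)]$, the function $\log(1-\eps t)+(1-\eps t)^{-1}-1$ is positive for $t\ne0$, is asymptotic to $\eps^2t^2/2$ at zero, and is asymptotic to $\log|t|$ at $-\infty$. Summing \eqref{eq:DW} and using \eqref{eq:drift}, we arrive at
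\begin{equation}\label{eq:budget}
\sum_i\Big[D(W_i)+\tfrac32\E\|Q\xi_i\|^2+b\,\E\tr\theta(A_i)\Big]\le\sum_iD(Y_i).
\end{equation}
Every term on the left is nonnegative.

\emph{Step 3: extrapolation.} We have $Z=Y_1-\eps^{-1}Q\xi_1$ and $A_1<I$. Apply \eqref{eq:jac} with $C_1^{-1}$ in place of $Q$, and eliminate $\E\ip{Y_1}{Q\xi_1}$ using \eqref{eq:DW}. This gives
\begin{equation}\label{eq:DZ}
D(Z)=\frac{D(W_1)-(1-\eps)D(Y_1)}\eps+\frac{1-\eps}{2\eps^2}\,\E\|Q\xi_1\|^2+\E\tr\phi(A_1),
\end{equation}
where $\phi(t)=\eps^{-1}\log(1-\eps t)-\log(1-t)$ for $t<1$. Comparing behaviour at $-\infty$, $0$ and $1$, we find $\phi(t)\le b'\theta(t)$ for $t\le0$ and $\phi(t)\le b'\theta(t/(1-t))$ for $0\le t<1$. By Lemma~\ref{lem:jac}(b), the matrix $V=C_1^{-1/2}M_1C_1^{-1/2}$ equals $A_1(I-A_1)^{-1}$. Writing $V_+$ for its positive part, we obtain
\[
\tr\phi(A_1)\le b'\tr\theta(A_1)+b'\tr\theta(V_+).
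\]
Taking $z=y$ in \eqref{eq:infconv} shows that $N_j\le M_j$. Since $\sum M_j=0$, it follows that $V\le-\sum_{j\ge2}A_j$. By the min-max principle, for $s>0$ the number of eigenvalues of $V$ above $ns$ is at most the total number of eigenvalues of $-A_2,\dots,-A_n$ above $s$. Integrating against $\mathrm d\theta(ns)$,
\[
\tr\theta(V_+)\le\sum_{j\ge2}\tr\theta(nA_j)\le n^2\sum_{j\ge2}\tr\theta(A_j).
\]
So \eqref{eq:budget} bounds the right-hand side of \eqref{eq:DZ} by $c\sum D(Y_i)$, with $c$ depending only on $n$ and $\kappa$. This proves \eqref{eq:ent}.
\end{proof}

\section{Collapse onto a hyperplane for three measures}
For $n=3$, condition \eqref{eq:star} fails under every labelling precisely when each covariance is negligible compared with the other two along some sequence of eigenvectors. If this happens at any polynomial rate, absolute continuity is lost.

\begin{thm}\label{thm:cycle}
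Let $S_1,S_2,S_3$ commute. Suppose that for each $j\in\{1,2,3\}$ there is an orthonormal sequence $(f_{jm})_{m\ge1}$ of common eigenvectors such that
\[
\|S_i^{1/2}f_{jm}\|\asymp m^{-a_{ij}}\quad(i=1,2,3),\qquad a_{jj}>a_{ij}\quad(i\ne j).
\]
Then, whatever the weights, there are uncountably many closed hyperplanes $F$ through the origin such that $\overline\gamma$ conditioned on $F$ is the (unique) barycentre of three centred Gaussian measures $\mu_i\sim\gamma_i$.
\end{thm}
Here $\overline\gamma$ conditioned on $F=\ker\ell$ is the law of $X-\E[X\,|\,\ell(X)]$, where $X$ has law $\overline\gamma$. These barycentres have non-injective covariances, and they are singular with respect to $\overline\gamma$ and to each other. Since $\CM_i\subseteq\CM_\Sigma$ for commuting covariances, the criterion of Theorem~\ref{thm:two} does not extend to three measures. Repeating one of the measures gives counterexamples for every $n\ge3$.

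The mechanism is the cyclic obstruction in the marginal problem \citep{vorobev}. Three standard Gaussian variables with correlations $-1/2$ must sum to zero, although every pair is nondegenerate. Here there are three groups of coordinates, and each $\mu_i$ essentially dictates the joint law of two of them. Together the inputs impose a linear relation that none of them satisfies individually. The optimal map to $\mu_i$ recovers the lost degree of freedom by shifting the remaining group. Prescribing the maps first and using a shift to produce injectivity are ideas of \cite{zemel}. The new difficulty is to stay inside the three given equivalence classes. Our maps are nearly triangular, as in the passage from Brenier's map to Knothe's \citep{cgs}.

\begin{proof}
\emph{Step 1: coordinates.} Let $C_i=w_iS_i^{1/2}\Sigma^{1/2}$ and $b_j=\min_ia_{ij}>0$. The eigenvalue of $C_i$ at $f_{jm}$ is of order $m^{-(a_{ij}+b_j)}$. Choose $\eta_0\in(0,1/2)$ with $a_{ij}+b_j\le(1-2\eta_0)(a_{jj}+b_j)$ for all $i\ne j$, and let $\eta\in[\eta_0/2,\eta_0]$. For a large $L$ and $k\ge0$ put
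\[
\eps_k=e^{-(k+L)^2},\qquad v_k=\eps_k^{(1-\eta)/2},\qquad t_k=\frac{\eps_k}{v_kv_{k+1}},\qquad\delta_k=e^{-\eta(k+L)} .
\]
Implied constants below do not depend on $k$, $L$ or $\eta$, and the lower bounds required of $L$ do not depend on $\eta$.

For $k\ge1$ let $e_{jk}=f_{jm}$ with $m=\lceil\eps_k^{-1/(a_{jj}+b_j)}\rceil$. For large $L$ these vectors are orthonormal, since different values of $j$ give different joint eigenvalues. The eigenvalue $c_{ijk}$ of $C_i$ at $e_{jk}$ satisfies $c_{jjk}\asymp\eps_k$, and $c_{ijk}\gtrsim\eps_k^{1-2\eta}$ for $i\ne j$. Note that $\log t_k=-\eta(k+L)^2+(1-\eta)(k+L+\frac12)$. For large $L$, all $k\ge1$ and $i\ne j$, we therefore have
\begin{equation}\label{eq:scales}
\max\Big\{t_k,\ \frac{t_k}{t_{k-1}},\ \frac{v_k}{v_{k-1}},\ \frac{v_{k-1}^2}{c_{ijk}},\ \frac{c_{jjk}}{c_{ijk}}\Big\}\le\delta_k\le\frac12 .
\end{equation}
On the orthogonal complement of the $e_{jk}$ we keep the covariance $\Sigma$ and the maps $S_i^{1/2}\Sigma^{-1/2}$. We may thus assume that the $e_{jk}$ span $H$. We use the coordinates $z_{jk}=\ip x{e_{jk}}/\sigma_{jk}$, where $\sigma_{jk}^2=\sum_ic_{ijk}$ is the eigenvalue of $\Sigma$. They are independent standard Gaussians under $\overline\gamma$, and $\|x\|^2=\sum_{i,j,k}c_{ijk}z_{jk}^2$.

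\emph{Step 2: the maps.} Define linear forms by $r_0=0$ and, for $k\ge1$,
\[
r_k=\sum_{l=1}^kv_l(z_{1l}+z_{2l}+z_{3l}),\qquad\rho_{ik}=r_{k+1}-v_{k+1}z_{i,k+1}.
\]
By \eqref{eq:scales}, $\sum_{j,k}v_k^2/\sigma_{jk}^2<\infty$. So $r_k$ converges in norm to a continuous functional $\ell\neq0$, and we let $F=\ker\ell$. Different values of $\eta$ give different ratios $v_2/v_1$, hence different hyperplanes.

Put $t_{ik}=c_{iik}/(v_kv_{k+1})\asymp t_k$. Write each $\rho_{ik}$ as $r_{k-1}$ plus five terms of the form $v_lz_{jl}$ with $l\in\{k,k+1\}$, and expand $\sum_it_{ik}\rho_{ik}^2$, keeping $r_{k-1}$ intact. Each of the resulting products displays at most two values of the index $j$. Assign it to an index in $\{1,2,3\}$ that it does not display. This gives
\[
\sum_it_{ik}\rho_{ik}^2=\sum_i\omega_{ik},
\]
where $\omega_{ik}$ is a quadratic form, with coefficients $O(t_k)$, in the five linear forms
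\begin{equation}\label{eq:five}
r_{k-1},\qquad v_lz_{jl}\quad(j\ne i,\ l\in\{k,k+1\}).
\end{equation}
With $i'$ the cyclic successor of $i$, define the bounded quadratic forms
\[
q_i(x)=\sum_{k\ge1}\Big[\sum_{j\ne i}c_{ijk}z_{jk}^2+c_{i'i'k}z_{i'k}^2+t_{ik}\rho_{ik}^2-\omega_{ik}\Big].
\]
By construction $q_1+q_2+q_3=\|x\|^2$. For $k\ge2$ we have $r_{k-1}=\rho_{i,k-1}-v_k\sum_{j\ne i}z_{jk}$. Hence \eqref{eq:scales} gives
\begin{align*}
\sum_k|\omega_{ik}|&\lesssim\sum_{k\ge2}t_k\rho_{i,k-1}^2+\sum_k\sum_{j\ne i}v_k^2z_{jk}^2\\
&\lesssim\delta_1\sum_k\Big[t_{ik}\rho_{ik}^2+\sum_{j\ne i}c_{ijk}z_{jk}^2\Big].
\end{align*}
So $q_i\ge0$ for large $L$. The self-adjoint operators defined by $q_i(x)=w_i\ip{T_ix}x$ are thus bounded and nonnegative, and $\sum w_iT_i=I$. Let $X$ be distributed as $\overline\gamma$ conditioned on $F$, and let $\mu_i$ be the law of $T_iX$. By (F3), the law of $X$ is a barycentre of $\mu_1,\mu_2,\mu_3$. It remains to prove that $\mu_i\sim\gamma_i$, which also gives uniqueness by (F2).

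\emph{Step 3: equivalence.} Evaluate all forms at $X$, and understand $O(\cdot)$ in the norm of $L^2(\mathbb P)$. The Gram matrix of $(z_{jk})$ is $I-v\otimes v/\|v\|^2$, where $v\in\ell^2$ has entry $v_k$ at position $(j,k)$. Since $\ell(X)=0$,
\[
r_k=-\sum_{l>k}v_l(z_{1l}+z_{2l}+z_{3l})=O(v_{k+1}).
\]
Thus $\rho_{ik}$ and all the forms in \eqref{eq:five} are $O(v_k)$. Fix $i$. The coordinates of $T_iX$, normalised by the standard deviations of $\gamma_i$, are
\[
y_{jk}=\frac{\ip{T_iX}{e_{jk}}}{\|S_i^{1/2}e_{jk}\|}=\frac1{2c_{ijk}}\frac{\partial q_i}{\partial z_{jk}} .
\]
If $j\ne i$, the variable $z_{jk}$ occurs in $\rho_{il}$ or $\omega_{il}$ only when $l\ge k-1$. Its coefficient in each linear form that contains it is $v_k$. By \eqref{eq:scales},
\[
y_{jk}=z_{jk}+O\Big(\frac{c_{jjk}}{c_{ijk}}+\frac{v_k}{c_{ijk}}\sum_{l\ge\max(k-1,1)}t_lv_l\Big)=z_{jk}+O(\delta_k).
\]
The variable $z_{ik}$ occurs in $\rho_{il}$ only when $l\ge k$. It occurs in $\omega_{il}$ only through $r_{l-1}$, hence only when $l>k$. Therefore
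\begin{align*}
y_{ik}&=\frac{t_{ik}v_k}{c_{iik}}\rho_{ik}+O\Big(\frac{v_k}{\eps_k}\sum_{l>k}t_lv_l\Big)\\
&=-z_{i,k+1}+\frac{r_{k+1}}{v_{k+1}}+O\Big(\frac{t_{k+1}}{t_k}\Big)=-z_{i,k+1}+O(\delta_k).
\end{align*}
Up to signs, the leading terms run once through all the $z_{jk}$ except $z_{i1}$. Their Gram matrix is the identity minus an operator of rank one, and its smallest eigenvalue is $v_1^2/\|v\|^2\ge1/4$.

Let $\Theta:\ell^2\to L^2(\mathbb P)$ send the basis vector at $(j,k)$ to $y_{jk}$. We have shown that $\Theta=\Theta_0+\Delta$, where $\Theta_0^*\Theta_0-I$ has rank one and $\|\Theta_0u\|\ge\|u\|/2$. The Hilbert--Schmidt norm of $\Delta$ is $O((\sum_k\delta_k^2)^{1/2})$, which is below $1/4$ for large $L$. Then $\Theta^*\Theta$ is invertible and differs from $I$ by a Hilbert--Schmidt operator. In the basis $(e_{jk})$ the covariance of $\mu_i$ is $S_i^{1/2}\Theta^*\Theta S_i^{1/2}$, so $\mu_i\sim\gamma_i$ by (F4).
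\end{proof}

Theorems~\ref{thm:star} and~\ref{thm:cycle} leave no gap for the usual models of random fields. Say that the $S_i$ have \emph{power-law spectra} if they share an orthonormal eigenbasis $(e_k)_{k\in\mathbb N^p}$ and there are finite sets $\mathcal A_i\subset[0,\infty)^p$ with
\[
\|S_i^{1/2}e_k\|\asymp\min_{\alpha\in\mathcal A_i}k_1^{-\alpha_1}\cdots k_p^{-\alpha_p}.
\]
This includes Mat\'ern covariances on a torus, their tensor products, and their anisotropic and mixed-smoothness variants.

\begin{cor}\label{cor:three}
Three covariances with power-law spectra preserve absolute continuity if and only if one of $\CM_1,\CM_2,\CM_3$ contains the intersection of the other two. This is also equivalent to injectivity of the barycentre's covariance for all centred Gaussian measures $\mu_i\sim\gamma_i$.
\end{cor}
\begin{proof}
If such an inclusion holds, Theorem~\ref{thm:star} applies after relabelling. The barycentres are then absolutely continuous with respect to $\overline\gamma$, so they give no mass to closed hyperplanes.

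Suppose that none of the three inclusions holds. Put $a_i(x)=\max_{\alpha\in\mathcal A_i}\ip\alpha x$ for $x\in[0,\infty)^p$, so that $\|S_i^{1/2}e_k\|\asymp\exp(-a_i(\log k))$. If $a_j\le\max_{i\ne j}a_i$ everywhere, then $\CM_j$ contains the intersection of the other two spaces. So for each $j$ there is an $x$ with $a_j(x)>\max_{i\ne j}a_i(x)$, and by homogeneity we may take $\max_lx_l=1$. Along the distinct indices $k=(\lceil m^{x_1}\rceil,\dots,\lceil m^{x_p}\rceil)$ we have $\|S_i^{1/2}e_k\|\asymp m^{-a_i(x)}$. Theorem~\ref{thm:cycle} applies, and both properties fail.
\end{proof}

For example, take the tensor-product covariances on the square with eigenvalues $k_1^{-8}k_2^{-2}$, $k_1^{-2}k_2^{-8}$ and $k_1^{-6}k_2^{-6}$. Any two of them preserve absolute continuity, but the three together do not.

\end{document}
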